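\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\title{The tail index of Stochastic Gradient Descent as a function of step size and batch size, without rotational invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

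\begin{abstract}
For least squares, Stochastic Gradient Descent (SGD) is an affine recursion $X_n=(\Id-\eta H_n)X_{n-1}+B_n$ with i.i.d.\ coefficients. Damek and Mentemeier \cite{DM} proved that its tail index $\alpha$ is a strictly decreasing $\Cf^1$ function of the step size $\eta$ in the range $\alpha>1$. They require the law of $H$ to be rotationally invariant and unbounded, with all positive and certain negative moments finite. We prove strict monotonicity for every random matrix $H$ that has a moment of order greater than one and a positively stable mean. We prove $\Cf^1$ regularity as soon as $H$ has no nontrivial invariant subspace. This covers finite data sets and Gaussian data with any positive definite covariance. We also prove strict monotonicity in the batch size, and show that the threshold $\alpha=1$ is sharp for both parameters. Finally, we establish regularity in the range $\alpha<1$, which was left open in \cite{DM}.
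\end{abstract}

\section{Introduction}

\subsubsection*{Stochastic Gradient Descent and its tail index}

Let $(a,y)$ be a random element of $\R^d\times\R$ and let $x_*$ minimize $\frac12\E(a^\top x-y)^2$. SGD with step size $\eta>0$ and batch size $b$ draws independent copies $(a_{i,n},y_{i,n})_{i\le b}$ of $(a,y)$ at time $n$ and moves against their average gradient. The error $X_n=x_n-x_*$ then obeys
\begin{equation}\label{eq:SRE}
X_n=A_nX_{n-1}+B_n,\qquad A_n=\Id-\eta H_n,
\end{equation}
where
$$H_n=\frac1b\sum_{i=1}^b a_{i,n}a_{i,n}^\top,\qquad B_n=\frac\eta b\sum_{i=1}^b(y_{i,n}-a_{i,n}^\top x_*)a_{i,n}.$$
With general i.i.d.\ matrices $H_n$, the same recursion describes linear stochastic approximation.

Stationary solutions of \eqref{eq:SRE} typically have Pareto tails \cite{Kesten,GL,BDM}. The relevance of this fact for SGD was pointed out in \cite{GSZ,HM}. The tail index $\alpha$ is the positive root of $k(\eta,\alpha)=1$, where
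\begin{equation}\label{eq:k}
k(\eta,s):=\lim_{n\to\infty}\big(\E\norm{A_1\cdots A_n}^s\big)^{1/n}.
\end{equation}
Do larger steps and smaller batches always produce heavier tails?

G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite[Theorem 4]{GSZ} gave a positive answer for isotropic Gaussian data and $\alpha\ge1$. For other data they treat only a lower bound for $\alpha$, the root of $\E\norm{A_1}^s=1$; see also \cite{GHSZ}. This bound gives no information if $b<d$, since then $\norm{A_1}\ge1$. Jiao and Keller-Ressel \cite{JKR} allow general data and obtain monotone upper and lower bounds for the index of a diffusion approximation.

The most general result we know about $\alpha$ itself is due to Damek and Mentemeier \cite[Theorem 3.8]{DM}. They show that $\alpha$ is $\Cf^1$ and decreases strictly from $\infty$ to $1$ on an interval $(0,\eta_1)$, under the following hypotheses:
\begin{itemize}
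\item $H$ is symmetric, and $oHo^\top$ has the law of $H$ for every orthogonal matrix $o$;
\item the $A_n$ are invertible and generate a semigroup with a proximal element;
\item $H$ is unbounded and has finite moments of all orders;
\item $\E\sk{He_1,e_1}>0$, and $\E|\sk{He_2,e_1}|^{-\delta}<\infty$ for all $\delta\in(0,1)$.
\end{itemize}
Their proof, like that of \cite{GSZ}, starts from the identity $k(\eta,s)=\E|A_1e_1|^s$. This identity comes from rotational invariance and is not available for finite data sets or anisotropic Gaussian data.

\subsubsection*{Summary of results}

Our main result, Theorem \ref{th:main}, removes rotational invariance, symmetry, invertibility, proximality and the negative moment condition. It allows bounded $H$, and it needs only one moment of order greater than $1$. Theorem \ref{th:batch} gives strict monotonicity in the batch size in the same generality.

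In this setting $k$ has no closed form, and the leading eigenvalue of the transfer operator need not be simple, so the usual perturbation theory does not apply. Instead we pair an eigenmeasure for one value of the parameters with an eigenfunction for another. Convexity then gives strict monotonicity, and a suitable choice of limiting eigenmeasures gives differentiability.

For $\alpha<1$ we prove the regularity left open in \cite[Remark 3.10]{DM}, also without rotational invariance (Theorem \ref{th:reg}). Monotonicity, on the other hand, can fail at every level below $1$, both in $\eta$ and in $b$ (Theorem \ref{th:sharp}). For isotropic Gaussian data, monotonicity in $\eta$ holds down to $\alpha=0$ (Theorem \ref{th:gauss}). The same tools sharpen \cite[Theorem 3.3]{DM} on finite iterations, see Theorem \ref{th:finite}.

Section \ref{sec:prelim} contains the setup and Section \ref{sec:results} the statements. The remaining sections contain the proofs.

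\section{Assumptions, Notation and Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\norm{\cdot}$ for the operator norm, $S$ for the unit sphere and $e_1,\dots,e_d$ for the standard basis. Constants $c,C>0$ may change from line to line. Let $H$ be a random real $d\times d$ matrix with i.i.d.\ copies $H_n$, and put
$$A=\Id-\eta H,\qquad \Pi_n=\Pi_n(\eta)=A_1\cdots A_n,\qquad I_k=\{s>0:\E\norm H^s<\infty\},\qquad s_0=\sup I_k.$$
We always assume $I_k\neq\emptyset$.

\subsubsection*{The tail index}

For $s\in I_k$ the limit \eqref{eq:k} equals the infimum over $n$. The same holds for the Lyapunov exponent $\gamma(\eta)=\lim\frac1n\E\log\norm{\Pi_n}\in[-\infty,\infty)$. By H\"older's inequality, $s\mapsto k(\eta,s)$ is log-convex and $s\mapsto k(\eta,s)^{1/s}$ is nondecreasing. Define
$$\alpha(\eta):=\sup\{s\in(0,s_0):k(\eta,s)<1\},\qquad \sup\emptyset:=0.$$
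Jensen's inequality and the convergence $(t^s-1)/s\downarrow\log t$ as $s\downarrow0$ show that
$$U:=\{\eta>0:\gamma(\eta)<0\}=\{\eta>0:\alpha(\eta)>0\}.$$

Let $(H_n,B_n)$ be i.i.d.\ copies of a pair $(H,B)$. If $X_0=0$, then $X_n$ has the law of $R_n:=\sum_{j=1}^n\Pi_{j-1}B_j$. If $\eta\in U$ and $\E\log^+|B|<\infty$, then $R_n$ converges a.s.\ to a limit $R$, which has the stationary law \cite[Theorem 4.1.4]{BDM}. Theorem \ref{th:finite} gives mild conditions under which $\alpha$ is the order at which the moments of $R$ become infinite. Under the stronger conditions of \cite[Theorem 5.2]{GL}, it is the exponent of an exact Pareto tail.

\subsubsection*{Assumptions}

Our basic assumption is
\begin{equation}\label{stab}\tag{Stab}
s_0>1,\ \text{ and all eigenvalues of $\E H$ have positive real part.}
\end{equation}
For symmetric $H$, the second part says that $\E H$ is positive definite.

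We call $H$ \emph{irreducible} if no subspace $\{0\}\ne V\ne\R^d$ satisfies $HV\subset V$ a.s. Singular matrices, invariant cones and invariant finite unions of subspaces are all allowed. If $H$ is irreducible, so are $A$ and $A^\top$.

We call $H$ \emph{rigid at $\eta$} if there is $C$ such that
$$C^{-1}\le\norm{g_1\cdots g_n}\le C\qquad\text{for all $n$ and all }g_1,\dots,g_n\in\supp(\Id-\eta H),$$
and \emph{rigid} if this holds for some $\eta>0$. Such semigroups are studied in \cite{PV}. If $H$ is rigid at $\eta$, then $H$ is bounded and $k(\eta,\cdot)\equiv1$. Lemma \ref{lem:check} shows how special this case is.

Only for regularity in the range $\alpha\le1$ will we use the condition
\begin{equation}\label{spread}\tag{Spread}
\P\big(|\sk{Hx,y}-t|\le\eps|t|\big)\le C\eps\qquad\text{for all }x,y\in S,\ t\ne0,\ 0<\eps\le\tfrac12.
\end{equation}

\subsubsection*{Preliminaries}

Fix $\eta>0$ and $s\in I_k$. We extend each $f\in\Cf(S)$ to $\R^d$ by $f(tx)=t^sf(x)$ for $t\ge0$, and define operators on $\Cf(S)$ by
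$$Pf(x)=\E f(Ax),\qquad P_*f(x)=\E f(A^\top x).$$
An \emph{eigenmeasure} of $P$ is a probability measure $\nu$ on $S$ such that, for some $\lambda\ge0$, $\nu(Pf)=\lambda\nu(f)$ for all $f\in\Cf(S)$. Let $M(\eta,s)$ and $M_*(\eta,s)$ be the sets of eigenmeasures of $P$ and $P_*$.

The next two statements are essentially known. The construction in the first is that of Guivarc'h and Le Page \cite[Section 2]{GL}; for $s\ge1$, the function $r^{1/s}$ is an extremal norm in the sense of Protasov \cite{Protasov}. For continuity of $k$ compare \cite{FS,Morris}. We include proofs under our assumptions.

\begin{proposition}\label{prop:eigen}
Let $H$ be irreducible, $\eta>0$, $s\in I_k$ and $k=k(\eta,s)$.
\begin{enumerate}
\item The sets $M(\eta,s)$ and $M_*(\eta,s)$ are nonempty. Each of their elements has eigenvalue $k$ and a support that spans $\R^d$. For $\nu\in M(\eta,s)$, every $g\in\supp A$ maps the cone $[0,\infty)\cdot\supp\nu$ into itself.
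\item For $\nu^*\in M_*(\eta,s)$, the function
\begin{equation}\label{eq:r}
r(x)=\int_S|\sk{x,y}|^s\,\nu^*(dy)
\end{equation}
satisfies $Pr=kr$ and $c|x|^s\le r(x)\le|x|^s$. It is convex if $s\ge1$ and strictly convex if $s>1$.
\item For all $n$ and $x\in S$, we have $ck^n\le\E|\Pi_nx|^s\le\E\norm{\Pi_n}^s\le Ck^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\nu\mapsto(\nu+\nu P)/(1+\nu(P1))$ is weakly continuous on the probability measures on $S$. By the Schauder--Tychonoff theorem it has a fixed point, which is an eigenmeasure.

Let $\nu$ be any eigenmeasure of $P$ and let $f$ be the distance to $\supp\nu$ on $S$. Then $\nu(Pf)=0$. By continuity, $f(gx)=0$ for all $x\in\supp\nu$ and $g\in\supp A$. So the cone is invariant, and its span is $\R^d$ by irreducibility. The same arguments apply to $P_*$.

Since $\supp\nu^*$ spans $\R^d$, the function $r$ has the stated bounds and convexity properties. If $\nu^*$ has eigenvalue $\lambda$, then $Pr(x)=\int\E|\sk{x,A^\top y}|^s\nu^*(dy)=\lambda r(x)$, so that $\E r(\Pi_nx)=\lambda^nr(x)$. As $\norm g^s\le C\sum_i|ge_i|^s$, assertion 3 holds with $\lambda$ in place of $k$. Hence $\lambda=k$. Finally, $\nu(Pr)=k\nu(r)$ identifies the eigenvalue of $\nu$.
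\end{proof}

\begin{lemma}\label{lem:blocks}
For any $H$ there is a basis in which $H$ is a.s.\ block upper triangular with irreducible diagonal blocks $H^{(j)}$. On $(0,\infty)\times(0,s_0)$ we have $k=\max_jk^{(j)}$, where $k^{(j)}$ belongs to $H^{(j)}$, and $k$ is continuous.

If $H$ is irreducible, $(\eta_n,s_n)\to(\eta,s)$ in this set, and $\nu_n\in M(\eta_n,s_n)$ converge weakly to $\nu$, then $\nu\in M(\eta,s)$. The same holds for $M_*$.
\end{lemma}

\begin{proof}
Take a basis adapted to a maximal chain of invariant subspaces. The function $k$ does not depend on the basis, and clearly $k\ge k^{(j)}$. Conjugate by a diagonal matrix so that block $(i,j)$ is multiplied by $\delta^{j-i}$. Since $k$ is an infimum over $n$, letting $\delta\to0$ gives $k^n\le\sum_j\E\norm{\Pi_n^{(j)}}^s$ for every $n$. Thus $k\le\max_jk^{(j)}$.

Now let $H$ be irreducible. For $f\in\Cf(S)$, the value $Pf(x)$ is jointly continuous in $(\eta,s,x)$ by dominated convergence. So the eigenvalue equation passes to the limit, and $k(\eta_n,s_n)$ converges to the eigenvalue of $\nu$, which is $k(\eta,s)$. Every sequence $(\nu_n)$ has a convergent subsequence, so $k$ is continuous. The reducible case follows by taking the maximum.
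\end{proof}

Continuity and log-convexity yield, for $s\in(0,s_0)$,
\begin{equation}\label{eq:sign}
\alpha(\eta)>s\iff k(\eta,s)<1,\qquad\text{and for $\eta\in U$:}\quad \alpha(\eta)<s\iff k(\eta,s)>1.
\end{equation}
Hence $U$ is open, $\alpha:U\to(0,s_0]$ is continuous, and $k(\eta,\alpha(\eta))=1$ whenever $0<\alpha(\eta)<s_0$.

If the law of $H$ is rotationally invariant, then $\E|Ax|^s$ is constant on $S$. As in \cite{GSZ,DM}, it follows that
\begin{equation}\label{eq:rot}
k(\eta,s)=\E|Ae_1|^s .
\end{equation}

\section{Main results}\label{sec:results}

\subsection{Dependence on the step size}

\begin{theorem}\label{th:main}
Assume \eqref{stab}.
\begin{enumerate}
\item For every $s\in[1,s_0)$ there is exactly one $\eta_s>0$ with $k(\eta_s,s)=1$. We have $k(\eta,s)<1$ for $0<\eta<\eta_s$ and $k(\eta,s)>1$ for $\eta>\eta_s$. In particular, $\alpha>1$ on $(0,\eta_1)$ and $\alpha<1$ on $(\eta_1,\infty)$.
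\item Let $\eta_*=\inf_s\eta_s$. Then $\alpha=s_0$ on $(0,\eta_*)$. On $(\eta_*,\eta_1)$ the function $\alpha$ is continuous and strictly decreasing, with values in $(1,s_0)$. Moreover $\alpha(\eta)\to s_0$ as $\eta\to0$.
\item If $H$ is irreducible, then $\alpha$ is $\Cf^1$ on $(\eta_*,\eta_1)$, with $\alpha'<0$.
\item If $H$ is irreducible and not rigid, then $\eta_*<\eta_1$, and $\alpha$ is a homeomorphism of $(\eta_*,\eta_1]$ onto $[1,s_0)$. In particular, $\alpha(\eta_1)=1$ and $\gamma(\eta_1)<0$.
\item Let $H$ be symmetric and $s_0=\infty$. Then $\eta_*=2/\esssup\norm H$ if $H$ is bounded and a.s.\ positive semidefinite, and $\eta_*=0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{th:main} contains \cite[Theorem 3.8]{DM}, where the parameter is called $\xi$. Under the hypotheses listed in the introduction, $\E H$ is a positive multiple of $\Id$, and $H$ is irreducible by \cite[Lemma 3.11]{DM}. Since $H$ is unbounded, it is not rigid and $\eta_*=0$.

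The rigid case has to be excluded in assertion 4. If $H=aa^\top$ with $a$ uniform on $S$, then $\alpha=\infty$ for $\eta<2$ and $\alpha=0$ for $\eta\ge2$.
\end{remark}

\subsection{Dependence on the batch size}

Let $G,G_1,G_2,\dots$ be i.i.d.\ random matrices. We write $k_b$ and $\alpha_b$ for the functions that belong to $\bar H_b=\frac1b\sum_{i=1}^bG_i$. The number $s_0$ does not depend on $b$.

\begin{theorem}\label{th:batch}
If $\alpha_b(\eta)>1$, then $\alpha_{b+1}(\eta)\ge\alpha_b(\eta)$. The inequality is strict unless $\alpha_b(\eta)=s_0$.
\end{theorem}

\begin{remark}
No condition on the geometry of $G$ is needed. The isotropic Gaussian case is in \cite[Theorem 4]{GSZ} and \cite[Corollary 3.14]{DM}.
\end{remark}

\subsection{What happens when the tail index is below one?}

\begin{theorem}\label{th:reg}
The function $\alpha$ is $\Cf^1$ on the whole open set $\{\eta:0<\alpha(\eta)<s_0\}$ in each of the following cases.
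\begin{enumerate}
\item $H$ is irreducible and satisfies \eqref{spread}.
\item $d\ge2$, the law of $H$ is rotationally invariant, and $\E|\sk{He_2,e_1}|^{-\delta}<\infty$ for all $\delta\in(0,1)$. In this case $k$ is $\Cf^1$ on $(0,\infty)\times(0,s_0)$.
\end{enumerate}
\end{theorem}

Case 2 settles the point left open in \cite[Remark 3.10]{DM}, under the hypotheses used there. The next result shows that the threshold $1$ in Theorems \ref{th:main} and \ref{th:batch} cannot be lowered, even for least squares with rotationally invariant, light-tailed data.

\begin{theorem}\label{th:sharp}
Let $d\ge1$ and $0<s'<s<1$. There is a mixture of two centred isotropic Gaussian laws on $\R^d$ such that, for $a$ with this law and $G=aa^\top$,
$$s'<\alpha_1(\tfrac12)<s<\alpha_1(\tfrac32)\qquad\text{and}\qquad s'<\alpha_2(\tfrac32)<s<\alpha_1(\tfrac32).$$
\end{theorem}

So a smaller step or a larger batch can make the tail heavier. For a single isotropic Gaussian law, the dependence on the step size remains monotone.

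\begin{theorem}\label{th:gauss}
Let $d,b\ge1$ and $H=\frac1b\sum_{i=1}^ba_ia_i^\top$ with i.i.d.\ $a_i\sim\mathcal N(0,\Id)$. Then $U=(0,\eta_c)$ for some $\eta_c\in(0,\infty)$, and $\alpha$ is a real analytic bijection of $(0,\eta_c)$ onto $(0,\infty)$ with $\alpha'<0$.
\end{theorem}

\begin{remark}
For the step size, this removes the restriction $\alpha\ge1$ from \cite[Theorem 4]{GSZ}. We do not know whether monotonicity below $1$ holds for every Gaussian covariance.
\end{remark}

\subsection{Finite iterations}

\begin{theorem}\label{th:finite}
Let $H$ be irreducible and $\eta\in U$. Suppose that $k(\eta,\alpha)=1$ for some $\alpha\in I_k$, that $\E|B|^\alpha<\infty$, and that $\P(Ax+B=x)<1$ for all $x\in\R^d$. Then, for $s>0$, $\E|R|^s$ is finite if and only if $s<\alpha$. Moreover, the limit
$$\lim_{n\to\infty}\frac1n\E|R_n|^\alpha$$
exists and belongs to $(0,\infty)$.
\end{theorem}

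\begin{remark}
In \cite[Theorem 3.3]{DM} the lower and upper limits are bounded, for invertible, strongly irreducible and proximal matrices without an invariant cone. For $d=1$ and for similarities see \cite{BDZ}.
\end{remark}

\subsection{Checking the assumptions: least squares}

\begin{lemma}\label{lem:check}
\begin{enumerate}
\item If $H$ is symmetric, irreducible and rigid at $\eta$, then $\frac\eta2H$ is a.s.\ an orthogonal projection.
\item Let $H=\Phi(\zeta)$, where $\zeta\in\R^m$ has a density bounded by $C|z|^{-m}$ and $\Phi$ is positively homogeneous of degree $1$ or $2$. Then \eqref{spread} holds.
\end{enumerate}
\end{lemma}

By assertion 2, each of the conditions (Decay:Symm) and (Decay:Rank1) of \cite{DM} implies \eqref{spread}.

\begin{corollary}\label{cor:LS}
Let $d\ge2$ and $H=\frac1b\sum_{i=1}^ba_ia_i^\top$, where the $a_i$ are i.i.d.\ copies of $a$ and $\E|a|^{2+\delta}<\infty$ for some $\delta>0$. Suppose that $\P(a\in V\cup V^\perp)<1$ for every subspace $\{0\}\ne V\ne\R^d$. If $b=1$, suppose also that $|a|$ is not a.s.\ constant on $\{a\ne0\}$.

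Then $\alpha$ is a $\Cf^1$ bijection of $(\eta_*,\eta_1)$ onto $(1,s_0)$ with $\alpha'<0$. If $a$ has all moments, then $\eta_*=2/\esssup|a|^2$, where $2/\infty=0$. If $a\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, then $\alpha$ is finite and $\Cf^1$ on all of $U$.
\end{corollary}

For a finite set of nonzero data vectors, the condition on subspaces says that the vectors span $\R^d$ and cannot be split into two mutually orthogonal groups.

\section{Step size and batch size: Proofs of Theorems \ref{th:main} and \ref{th:batch}}

\subsection{The critical step sizes}

\begin{lemma}\label{lem:small}
Assume \eqref{stab} and let $s\in[1,s_0)$. Then $k(\eta,s)<1$ for all small $\eta>0$, and $k(\eta,s)>1$ for all large $\eta$.
\end{lemma}

\begin{proof}
By Lyapunov's theorem there is a positive definite $Q$ with $Q\,\E H+(\E H)^\top Q=\Id$. Put $|x|_Q^2=\sk{Qx,x}$. For $|x|_Q=1$, the function $F_x(\eta)=\E|x-\eta Hx|_Q^s$ is convex, with $F_x(0)=1$ and $F_x'(0+)=-\frac s2|x|^2<0$. Hence the open sets $\{x:F_x(\eta)<1\}$ increase as $\eta\downarrow0$ and cover the compact set $\{|x|_Q=1\}$. For small $\eta$ we obtain $k(\eta,s)\le\max_xF_x(\eta)<1$.

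On the other hand, $k(\eta,s)^{1/s}\ge k(\eta,1)\ge\lim_n\norm{(\Id-\eta\E H)^n}^{1/n}$. This spectral radius tends to infinity with $\eta$.
\end{proof}

\begin{proposition}\label{prop:star}
Assume \eqref{stab} and let $s\in[1,s_0)$. If $k(\eta,s)\le1$, then $k(t\eta,s)<1$ for all $t\in(0,1)$.
\end{proposition}

\begin{proof}
The diagonal blocks of $H$ inherit \eqref{stab}. By Lemma \ref{lem:blocks} we may therefore assume that $H$ is irreducible. Let $r$ be the convex function \eqref{eq:r} for $(\eta,s)$.

\textbf{Step 1}: For $J\subset\{1,\dots,n\}$, let $\Pi_J$ be the ordered product of the matrices $\Id-\eta H_j$ with $j\in J$, and put $p_t(J)=t^{|J|}(1-t)^{n-|J|}$. Since $\Id-t\eta H=(1-t)\Id+t(\Id-\eta H)$, we have $\Pi_n(t\eta)=\sum_Jp_t(J)\Pi_J$. By convexity,
\begin{equation}\label{eq:jensen}
r\big(\Pi_n(t\eta)x\big)\le\sum_Jp_t(J)\,r(\Pi_Jx).
\end{equation}
The right-hand side has expectation $(1-t+tk(\eta,s))^nr(x)$. Take expectations and integrate against some $\nu\in M(t\eta,s)$. The left-hand side becomes $k(t\eta,s)^n\nu(r)$, and so
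$$k(t\eta,s)\le1-t+tk(\eta,s)\le1.$$

\textbf{Step 2}: Suppose that $k(t\eta,s)=1$ for some $t\in(0,1)$. Then $k(\eta,s)=1$, and there is $x\in S$ for which \eqref{eq:jensen} is a.s.\ an equality for every $n$.

All weights $p_t(J)$ are positive. Hence an affine minorant of $r$ that touches $r$ at $\Pi_n(t\eta)x$ also touches it at every point $\Pi_Jx$. So $r$ is affine on the convex hull of these points, and \eqref{eq:jensen} remains an equality when $t$ is replaced by any $t'\in(0,1)$. It follows that $\E r(\Pi_n(t'\eta)x)=r(x)$ for all $n$, whence $k(t'\eta,s)\ge1$. For small $t'$ this contradicts Lemma \ref{lem:small}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $H$ be irreducible, $s\in(0,s_0)$ and $k(\eta,s)=1$. Let $r$ be as in \eqref{eq:r}.
\begin{enumerate}
\item Let $\nu\in M(\eta,s')$ for some $s'\in I_k$. If for $\nu$-almost every $x$ we have $r(Ax)=r(x)$ a.s., then $H$ is rigid at $\eta$.
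\item If $H$ is not rigid at $\eta$, then $\alpha(\eta)=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the situation of assertion 1, continuity gives $r(gx)=r(x)$ for all $g\in\supp A$ and $x\in\supp\nu$. The cone over $\supp\nu$ is invariant, so $r(g_1\cdots g_nx)=r(x)$ for all $g_i\in\supp A$ and $x\in\supp\nu$. Since $\supp\nu$ contains a basis and $r$ is comparable to $|\cdot|^s$, the matrix $H$ is rigid at $\eta$.

For assertion 2 let $0<s'<s$, so that $k(\eta,s')\le1$. If equality held, then any $\nu\in M(\eta,s')$ would satisfy
$$\int\E\big[r(Ax)^{s'/s}\big]\nu(dx)=\int r(x)^{s'/s}\nu(dx)=\int\big(\E r(Ax)\big)^{s'/s}\nu(dx).$$
By strict concavity, the hypothesis of assertion 1 would hold. Hence $k(\eta,s')<1$ for all $s'\in(0,s)$.
\end{proof}

\subsection{Differentiability without a spectral gap}

For $x,y\in S$ define
$$\Psi(\eta,s;x,y)=\E|\sk{(\Id-\eta H)x,y}|^s-|\sk{x,y}|^s.$$
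By dominated convergence, $\partial_s\Psi$ exists and is jointly continuous for $0<s<s_0$. The same is true of $\partial_\eta\Psi$ for $1<s<s_0$.

\begin{proposition}\label{prop:diff}
Let $H$ be irreducible. Let $O\subset(0,\infty)\times(0,s_0)$ be open, and suppose that $\partial_\eta\Psi$ exists and is continuous on $O\times S\times S$. Then $\alpha$ is $\Cf^1$ on the open set $\{\eta:(\eta,\alpha(\eta))\in O\}$. For each $\eta$ in this set and $s=\alpha(\eta)$, there are $\nu\in M(\eta,s)$ and $\nu^*\in M_*(\eta,s)$ such that $\alpha'(\eta)$ equals
\begin{equation}\label{eq:D}
D(\nu,\nu^*):=-\frac{\iint\partial_\eta\Psi(\eta,s;x,y)\,\nu(dx)\nu^*(dy)}{\iint\partial_s\Psi(\eta,s;x,y)\,\nu(dx)\nu^*(dy)}.
\end{equation}
\end{proposition}

This is the formula that first order perturbation theory gives for a simple isolated eigenvalue. Here the eigenvalue is not assumed to be simple or isolated.

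\begin{proof}
Fix $\eta$ in the given set and put $s=\alpha(\eta)$.

\textbf{Step 1}: The denominator in \eqref{eq:D} is positive for every pair $(\nu,\nu^*)$. Let $r$ be given by \eqref{eq:r} and, with $0\log0=0$, put
$$\ell(x)=\int|\sk{x,y}|^s\log\big(|\sk{x,y}|^s\big)\,\nu^*(dy),\qquad x\in\R^d.$$
Then $s$ times the denominator is $\int(\E\ell(Ax)-\ell(x))\,\nu(dx)$. The function $f=\ell-r\log r$ is continuous and homogeneous of degree $s$, because the terms containing $\log t$ in $f(tx)$ cancel. Since $k(\eta,s)=1$, we have $\nu(Pf)=\nu(f)$. Therefore
$$s\iint\partial_s\Psi\,d\nu\,d\nu^*=\int\Big(\E\big[r(Ax)\log r(Ax)\big]-r(x)\log r(x)\Big)\nu(dx).$$
As $\E r(Ax)=r(x)$, Jensen's inequality shows that this is nonnegative. If it were zero, then $H$ would be rigid at $\eta$, by strict convexity of $t\log t$ and Lemma \ref{lem:rigid}. This is impossible for $\eta\in U$.

\textbf{Step 2}: For $u\ne v$ write $\Delta(u,v)=(\alpha(u)-\alpha(v))/(u-v)$. Suppose that $u_n,v_n\to\eta$ with $u_n\ne v_n$, and that
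$$M(u_n,\alpha(u_n))\ni\nu_n\to\nu,\qquad M_*(v_n,\alpha(v_n))\ni\nu^*_n\to\nu^*$$
weakly. Then $\nu\in M(\eta,s)$ and $\nu^*\in M_*(\eta,s)$ by Lemma \ref{lem:blocks}. We claim that
\begin{equation}\label{eq:quot}
\Delta(u_n,v_n)\to D(\nu,\nu^*).
\end{equation}
Indeed, $F_n=\iint\Psi(\cdot,\cdot\,;x,y)\,\nu_n(dx)\nu_n^*(dy)$ is $\Cf^1$ on $O$. Integrating first in $x$ shows that $F_n(u_n,\alpha(u_n))=0$. Integrating first in $y$ shows that $F_n(v_n,\alpha(v_n))=0$. For large $n$ the segment between these two points lies in $O$. By Rolle's theorem,
$$\partial_\eta F_n+\Delta(u_n,v_n)\,\partial_sF_n=0$$
at some point of the segment. These points converge to $(\eta,s)$, and the derivatives of $\Psi$ are uniformly continuous on compact sets. Together with Step 1, this gives \eqref{eq:quot}.

\textbf{Step 3}: Choose $u_n,v_n\to\eta$, all different from $\eta$, such that
$$\Delta(u_n,\eta)\to\limsup_{u\to\eta}\Delta(u,\eta),\qquad \Delta(\eta,v_n)\to\liminf_{u\to\eta}\Delta(u,\eta).$$
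After passing to subsequences, we have $\nu_n\to\nu$ and $\nu_n^*\to\nu^*$ as in Step 2. Apply \eqref{eq:quot} to the points $(u_n,\eta)$ with the measures $(\nu_n,\nu^*)$. Then apply it to the points $(\eta,v_n)$ with the measures $(\nu,\nu_n^*)$. Both limits equal $D(\nu,\nu^*)$. So $\alpha'(\eta)$ exists and has this value.

\textbf{Step 4}: To prove that $\alpha'$ is continuous, let $u_n\to\eta$ with $u_n\ne\eta$. Choose $v_n\ne u_n$ with $|v_n-u_n|\le1/n$ and $|\Delta(u_n,v_n)-\alpha'(u_n)|\le1/n$. Every subsequence has a further subsequence along which corresponding eigenmeasures $\nu_n,\nu^*_n$ converge to some $\nu,\nu^*$. Along it, \eqref{eq:quot} gives both $\alpha'(u_n)\to D(\nu,\nu^*)$ and $\Delta(u_n,\eta)\to D(\nu,\nu^*)$. The last limit is $\alpha'(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
\textbf{Step 1}: Put $\eta_s=\sup\{\eta:k(\eta,s)\le1\}$. By Lemma \ref{lem:small}, $0<\eta_s<\infty$, and by continuity $k(\eta_s,s)=1$. Proposition \ref{prop:star} and \eqref{eq:sign} give assertion 1.

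\textbf{Step 2}: We have $\alpha>s$ on $(0,\eta_s)$ and $\alpha<s$ on $(\eta_s,\infty)$. This gives the limit at $0$, the value $s_0$ on $(0,\eta_*)$, and the bounds $1<\alpha<s_0$ on $(\eta_*,\eta_1)$. For $\eta$ in the latter interval, $k(\eta,\alpha(\eta))=1$. If $\eta'<\eta$, then $k(\eta',\alpha(\eta))<1$ by Proposition \ref{prop:star}, that is, $\alpha(\eta')>\alpha(\eta)$. Continuity was noted after \eqref{eq:sign}. This proves assertion 2.

\textbf{Step 3}: Let $H$ be irreducible. Proposition \ref{prop:diff} applies with $O=(0,\infty)\times(1,s_0)$. The numerator in \eqref{eq:D} is $\phi'(\eta)$, where
$$\phi(t)=\int\E\, r(x-tHx)\,\nu(dx).$$
The function $\phi$ is strictly convex, because $r$ is strictly convex and $\E Hx\ne0$ for $x\in S$. Since $\phi(0)=\phi(\eta)$, we get $\phi'(\eta)>0$ and hence $\alpha'(\eta)<0$. This proves assertion 3.

\textbf{Step 4}: If in addition $H$ is not rigid, Lemma \ref{lem:rigid} gives $\alpha(\eta_s)=s$ for all $s\in[1,s_0)$. For $1\le s<s'<s_0$ we then have $k(\eta_{s'},s)<1$, so $\eta_{s'}<\eta_s$. Thus every $\eta_s$ lies in $(\eta_*,\eta_1]$, and this interval is contained in $U$. Assertion 4 follows.

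\textbf{Step 5}: Let $H$ be symmetric and $s_0=\infty$. If $\norm A\le1$ a.s., then $k(\eta,s)\le1$ for all $s$, so $\eta\le\eta_*$. Otherwise there is $v\in S$ with $\P(|\sk{Av,v}|>1)>0$. For even $s$ the matrix $T=\E A^{\otimes s}$ is symmetric, and
$$\norm T^n=\norm{T^n}=\norm{\E\Pi_n^{\otimes s}}\le\E\norm{\Pi_n}^s.$$
Hence $k(\eta,s)\ge\norm T\ge\E\sk{Av,v}^s$, which exceeds $1$ for large even $s$. So $\eta>\eta_*$. Finally, $\norm A\le1$ means that the spectrum of $H$ lies in $[0,2/\eta]$. This proves assertion 5.
\end{proof}

\subsection{Averaging: Proof of Theorem \ref{th:batch}}

As in \cite{GSZ} we use Jensen's inequality, but we apply it to $r$ in place of the Euclidean norm. The following lemma compares any two laws in convex order.

\begin{lemma}\label{lem:convex}
Let $s\in(1,s_0)$ and $\tilde H=\E[H\mid\mathcal G]$ for a $\sigma$-field $\mathcal G$. Then the function $\tilde k$ of $\tilde H$ satisfies $\tilde k(\eta,s)\le k(\eta,s)$. The inequality is strict if $\tilde H$ is irreducible and $\P(\tilde H\ne H)>0$.
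\end{lemma}

\begin{proof}
Take i.i.d.\ copies $(H_n,\tilde H_n)$ of $(H,\tilde H)$. Then $\tilde\Pi_n=\E[\Pi_n\mid\tilde H_1,\dots,\tilde H_n]$, and Jensen's inequality gives $\tilde k\le k$.

If $\tilde H$ is irreducible, so is $H$. Let $r$ be the function \eqref{eq:r} for $H$ and let $\nu$ be an eigenmeasure for $\tilde H$, both at $(\eta,s)$. Then
$$\tilde k(\eta,s)\,\nu(r)=\int\E r(x-\eta\tilde Hx)\,\nu(dx)\le\int\E r(x-\eta Hx)\,\nu(dx)=k(\eta,s)\,\nu(r).$$
Since $r$ is strictly convex, equality forces $Hx=\tilde Hx$ a.s.\ for $\nu$-almost all $x$. These $x$ span $\R^d$, so that $H=\tilde H$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:batch}]
By exchangeability, $\bar H_{b+1}=\E[\bar H_b\mid\bar H_{b+1}]$. So Lemma \ref{lem:convex} gives the weak inequality.

Suppose now that $s=\alpha_b(\eta)\in(1,s_0)$, and decompose $G$ as in Lemma \ref{lem:blocks}. The diagonal blocks of $\bar H_b$ and $\bar H_{b+1}$ are irreducible, since their supports contain those of the blocks $G^{(j)}$.

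If $G^{(j)}$ is not a.s.\ constant, then $\P(\bar H_{b+1}^{(j)}\ne\bar H_b^{(j)})>0$, and Lemma \ref{lem:convex} gives $k_{b+1}^{(j)}(\eta,s)<k_b^{(j)}(\eta,s)\le1$. If $G^{(j)}$ is constant, let $\rho$ be the spectral radius of $\Id-\eta G^{(j)}$. Then $\rho=k_b^{(j)}(\eta,1)<1$ and $k^{(j)}_{b+1}(\eta,s)=\rho^s<1$. Hence $k_{b+1}(\eta,s)<1$, which means $\alpha_{b+1}(\eta)>s$.
\end{proof}

\section{Tail indices below one: Proofs of Theorems \ref{th:reg}, \ref{th:sharp} and \ref{th:gauss}}

\subsection{Regularity}

\begin{proof}[Proof of Theorem \ref{th:reg}]
\textbf{Case 1}: By Proposition \ref{prop:diff}, it suffices to show that $\partial_\eta\Psi$ exists and is continuous for all $s\in(0,s_0)$. Put $u=\sk{x,y}$ and $W=\sk{Hx,y}$. The function $\eta\mapsto|u-\eta W|^s$ is locally absolutely continuous on $(0,\infty)$, with a.e.\ derivative
\begin{equation}\label{eq:der}
\frac s\eta\big(|u-\eta W|^s-Y\big),\qquad Y:=u\sgn(u-\eta W)|u-\eta W|^{s-1}.
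\end{equation}
Here $Y:=0$ if $u=0$ or $u=\eta W$.

Let $(\eta,s)$ range over a compact set on which $s_1\le s\le s_2$, where $0<s_1\le s_2<s_0$. Fix $0<\tau<\min\{1,s_1\}$ and $p>1$ with $p(1-\tau)<1$ and $ps_2<s_0$. For $u\ne0$ put $Z=1-\eta W/u$. By \eqref{spread}, $\P(|Z|\le\eps)\le C\eps$ for $\eps\le\frac12$, uniformly in all parameters. In particular $Z\ne0$ a.s. Distinguishing between $|Z|\le1$ and $|Z|>1$, we obtain
$$|Y|=|u|^\tau|u-\eta W|^{s-\tau}|Z|^{\tau-1}\le|u|^\tau\Big(|Z|^{\tau-1}+(1+\eta\norm H)^{s_2}\Big).$$
Therefore $\E|Y|^p\le C|u|^{p\tau}$.

This bound shows that $\E Y$ is continuous in $(\eta,s,x,y)$ at points with $u=0$. At points with $u\ne0$, the variable $Y$ is a.s.\ continuous in the parameters, and the bound gives uniform integrability. So the expectation of \eqref{eq:der} is continuous. By Fubini's theorem it equals $\partial_\eta\Psi$.

\textbf{Case 2}: We use \eqref{eq:rot}. We have $|Ae_1|\ge\eta|\sk{He_1,e_2}|$, and $\sk{He_1,e_2}$ has the law of $\sk{He_2,e_1}$. Moreover, $\eta|He_1|\le1+|Ae_1|$. On compact sets of parameters it follows that
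$$\big|\partial_\eta|Ae_1|^s\big|\le\frac s\eta\big(|Ae_1|^{s-1}+|Ae_1|^s\big)\le C\big(|\sk{He_1,e_2}|^{-\delta}+1+\norm H^{s_2}\big)$$
for suitable $\delta\in(0,1)$ and $s_2<s_0$. By dominated convergence, $\partial_\eta k$ exists and is continuous. So does $\partial_sk=\E|Ae_1|^s\log|Ae_1|$. By convexity and \eqref{eq:sign}, $\partial_sk>0$ at $(\eta,\alpha(\eta))$, and the implicit function theorem applies.
\end{proof}

\subsection{Failure of monotonicity}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $Z\sim\mathcal N(0,\Id)$ and $V=\sk{Z,e_1}Z$, so that $\E V=e_1$. For $L>1$ put $c_L=s/(L^s\E|V|^s)$. For small $\eps>0$ let $a=\sqrt\omega\,Z$, where $\omega$ is independent of $Z$ and
$$\P(\omega=L)=c_L\eps,\qquad\P(\omega=\eps)=1-c_L\eps.$$
By \eqref{eq:rot}, with i.i.d.\ copies $(\omega_i,V_i)$,
$$k_b(\eta,u)=\E\Big|e_1-\frac\eta b\sum_{i=1}^b\omega_iV_i\Big|^u.$$

Fix $L,\eta,b$ and $u\in(0,1)$, and let $\eps\to0$. With probability $1-bc_L\eps+O(\eps^2)$, no $\omega_i$ equals $L$. The conditional expectation is then $1-u\eta\eps+o(\eps)$, by dominated convergence and the bound $|t^u-1|\le|t-1|$ for $t\ge0$. With probability $bc_L\eps+O(\eps^2)$, exactly one $\omega_i$ equals $L$. The remaining cases contribute $O(\eps^2)$. Hence
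$$\lim_{\eps\to0}\frac{k_b(\eta,u)-1}{\eps}=-u\eta+bc_L\Big(\E\big|e_1-\tfrac{\eta L}bV\big|^u-1\Big).$$

As $L\to\infty$, the right-hand side tends to $-s'\eta<0$ for $u=s'$. For $u=s$ it tends to $s\eta((b/\eta)^{1-s}-1)$, which has the sign of $b-\eta$. Consider the three pairs $(\eta,b)=(\frac12,1),(\frac32,1),(\frac32,2)$. Choose first $L$ large and then $\eps$ small. Then $k_b(\eta,s')<1$ for all three pairs, while
$$k_1(\tfrac12,s)>1,\qquad k_1(\tfrac32,s)<1,\qquad k_2(\tfrac32,s)>1.$$
The theorem follows from \eqref{eq:sign}.
\end{proof}

\subsection{The isotropic Gaussian model}

The argument is an instance of the variation diminishing property of exponential families \cite{Karlin}.

\begin{proof}[Proof of Theorem \ref{th:gauss}]
\textbf{Step 1}: Put $\xi=\eta/b$ and $X=\sum_i\sk{a_i,e_1}^2\sim\chi^2(b)$. The first coordinate of $bHe_1$ is $X$. Given the first coordinates of the $a_i$, the other coordinates of $bHe_1$ are i.i.d.\ $\mathcal N(0,X)$. Thus
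$$|Ae_1|^2=(1-\xi X)^2+\xi^2XY,$$
where $Y\sim\chi^2(d-1)$ is independent of $X$, and $Y=0$ if $d=1$. Put $q=(b+d-1)/2$. The variables $T=X+Y\sim\chi^2(2q)$ and $\beta=X/T\in(0,1]$ are independent, and
$$|Ae_1|^2=1+\beta\,\xi T(\xi T-2).$$
For $s,w>0$ define
$$g_s(w)=\E\big(1+\beta w(w-2)\big)^{s/2}-1,\qquad g_0(w)=\tfrac12\E\log\big(1+\beta w(w-2)\big).$$
Since $1+\beta w(w-2)$ lies between $1$ and $(w-1)^2$, we have $|g_0(w)|\le|\log|w-1||$. For every $s\ge0$, the function $g_s$ is negative on $(0,2)$, and positive and increasing on $(2,\infty)$.

\textbf{Step 2}: For $s\ge0$ put
$$\Lambda(\xi,s):=\Gamma(q)(2\xi)^qe^{1/\xi}\,\E g_s(\xi T)=\int_0^\infty g_s(w)\,w^{q-1}e^{-(w-2)/(2\xi)}\,dw.$$
Then
$$\partial_\xi\Lambda(\xi,s)=\frac1{2\xi^2}\int_0^\infty g_s(w)(w-2)\,w^{q-1}e^{-(w-2)/(2\xi)}\,dw>0.$$
Monotone convergence on $(0,2)$ and on $(2,\infty)$ shows that $\Lambda\to-\infty$ as $\xi\to0$ and $\Lambda\to\infty$ as $\xi\to\infty$. So $\Lambda(\cdot,s)$ has exactly one zero.

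\textbf{Step 3}: By \eqref{eq:rot}, $\eta\in U$ if and only if $\E\log|Ae_1|<0$, that is, $\Lambda(\xi,0)<0$. Hence $U=(0,\eta_c)$. On $U$ we have $\alpha<\infty$, because $\P(|Ae_1|>1)>0$.

For $s>0$, $\Lambda(\xi,s)$ is a positive multiple of $k(\eta,s)-1$. Moreover, $k(\eta,\cdot)$ is strictly convex with $k(\eta,0+)=1$. So $\Lambda(\xi,s)=0$ is equivalent to $\alpha(\eta)=s$, and $\partial_s\Lambda>0$ at such a point. By Step 2, $\alpha$ takes each value $s>0$ exactly once.

The integral defining $\Lambda$ is holomorphic for $\operatorname{Re}\xi>0$ and $\operatorname{Re}s>0$. The analytic implicit function theorem shows that $\alpha$ is real analytic, with $\alpha'=-\partial_\xi\Lambda/(b\,\partial_s\Lambda)<0$.
\end{proof}

\section{Finite iterations: Proof of Theorem \ref{th:finite}}

The telescoping argument below is used in \cite{DM} for an eigenfunction. We apply it uniformly on a compact set of functions and combine it with the mean ergodic theorem \cite[Section VIII.3]{Yosida}. That theorem implies the following: if $P$ is a power bounded operator on a Banach space and the Ces\`aro means of $(P^jf)$ lie in a compact set, then they converge in norm to a fixed point of $P$.

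\begin{proof}[Proof of Theorem \ref{th:finite}]
\textbf{Step 1}: Let $0<s<\alpha$. Since $\eta\in U$, log-convexity gives $k(\eta,s)<1$. Put $\bar R=\sum_{j\ge1}\norm{\Pi_{j-1}}|B_j|$. Proposition \ref{prop:eigen}, together with subadditivity for $s\le1$ and Minkowski's inequality for $s>1$, yields
\begin{equation}\label{eq:mom}
\E\bar R^s<\infty,\qquad\E|R-R_n|^s\le Ck(\eta,s)^n.
\end{equation}

\textbf{Step 2}: We show that $\E|R|^\alpha=\infty$. Suppose otherwise. Let $R'$ be a copy of $R$ independent of the sequence $(A_n,B_n)$. The support of $R$ is a.s.\ mapped into itself by $x\mapsto Ax+B$, so the span of $\supp(R-R')$ is invariant under $A$. It is nonzero, because there is no fixed point. Hence it is $\R^d$, and by compactness $\E|g(R-R')|^\alpha\ge c\norm g^\alpha$ for all matrices $g$.

Write $R=R_n+\Pi_nR^{(n)}$, where $R^{(n)}$ is the series for the shifted sequence. Then
$$\Pi_n(R^{(n)}-R')=R-(R_n+\Pi_nR')\to0\quad\text{a.s.}$$
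Both $R$ and $R_n+\Pi_nR'$ have the law of $R$. By uniform integrability, the $\alpha$-th moment of their difference tends to $0$. But this moment is at least $c\,\E\norm{\Pi_n}^\alpha\ge c$, a contradiction.

\textbf{Step 3}: Let $f_j(x)=\E|\Pi_jx|^\alpha=P^jf_0(x)$, where $P$ is taken at $(\eta,\alpha)$. With $\sigma$ the uniform measure on $S$, we have $f_j(x)=c\int\E|\sk{x,\Pi_j^\top y}|^\alpha\sigma(dy)$. By Proposition \ref{prop:eigen}, $P$ is power bounded, and for a suitable $C_0$ all $f_j$ belong to
$$\mathcal K=\Big\{x\mapsto\int_S|\sk{x,y}|^\alpha m(dy)\ :\ m\text{ a measure with }m(S)\le C_0\Big\}.$$
This set is convex. It is compact in $\Cf(S)$, being the continuous image of a weakly compact set of measures.

Put $\theta=\min\{1,\alpha\}$. Uniformly in $f\in\mathcal K$,
\begin{equation}\label{eq:incr}
|f(u+v)-f(u)|\le C|v|^\theta(|u|+|v|)^{\alpha-\theta}.
\end{equation}
Take $(A,B)$ independent of the sequence $(A_n,B_n)$, set $R_0=0$ and $R_\infty=R$, and define
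$$d_n(f)=\E\big[f(AR_n+B)-f(AR_n)\big],\qquad0\le n\le\infty.$$
By \eqref{eq:incr}, the integrand is bounded by $C(\norm A+|B|)^\alpha(1+\bar R)^{\alpha-\theta}$, which is integrable. In particular, $d_\infty$ is affine and continuous on $\mathcal K$.

Apply \eqref{eq:incr} once with increment $v$ and once with increment $w$, and take the geometric mean of the two bounds. This gives
$$|f(u+v+w)-f(u+w)-f(u+v)+f(u)|\le C|v|^{\theta/2}|w|^{\theta/2}(|u|+|v|+|w|)^{\alpha-\theta}.$$
Choose $u=AR_n$, $v=B$ and $w=A(R-R_n)$. Using independence, H\"older's inequality and \eqref{eq:mom} with $s=\alpha-\theta/2$, we find $\rho<1$ such that
\begin{equation}\label{eq:dn}
\sup_{f\in\mathcal K}|d_n(f)-d_\infty(f)|\le C\,\E\big[|R-R_n|^{\theta/2}(1+\bar R)^{\alpha-\theta}\big]\le C\rho^n.
\end{equation}

\textbf{Step 4}: Since $R_{n+1}$ has the law of $AR_n+B$, we have $\E f(R_{n+1})=\E Pf(R_n)+d_n(f)$. Iterating and using \eqref{eq:dn},
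$$\E|R_n|^\alpha=\sum_{j=0}^{n-1}d_{n-1-j}(f_j)=n\,d_\infty\Big(\frac1n\sum_{j=0}^{n-1}f_j\Big)+O(1).$$
By the mean ergodic theorem, the averages converge uniformly on $S$ to some $f_\infty\in\mathcal K$ with $Pf_\infty=f_\infty$. Hence $\frac1n\E|R_n|^\alpha\to d_\infty(f_\infty)\in[0,\infty)$.

Suppose that this limit is zero. Then $\E f_\infty(R_n)=\sum_{j<n}d_j(f_\infty)$ is bounded, by \eqref{eq:dn}. Proposition \ref{prop:eigen} gives $f_\infty(x)\ge c|x|^\alpha$. So $\E|R|^\alpha<\infty$ by Fatou's lemma, contrary to Step 2.
\end{proof}

\section{Specific models: Proofs of Lemma \ref{lem:check} and Corollary \ref{cor:LS}}

\begin{proof}[Proof of Lemma \ref{lem:check}]
Let $H$ be symmetric, irreducible and rigid at $\eta$. Since $\norm{g^n}=\norm g^n$ for symmetric $g$, we have $\norm A=1$ a.s. Thus $\Id-A^2$ is positive semidefinite. For $\nu\in M(\eta,2)$,
$$\int\E\sk{(\Id-A^2)x,x}\,\nu(dx)=1-k(\eta,2)=0.$$
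As $\supp\nu$ spans $\R^d$, it follows that $A^2=\Id$ a.s. This is assertion 1.

For assertion 2 we use polar coordinates $z=\rho\omega$. On each ray, the set where $\sk{\Phi(z)x,y}/t\in[1-\eps,1+\eps]$ has $d\rho/\rho$-measure at most $\log\frac{1+\eps}{1-\eps}\le3\eps$. The law of $\zeta$ is dominated by $C\,d\omega\,d\rho/\rho$, so \eqref{spread} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LS}]
The support of $H$ contains $vv^\top$ for every $v\in\supp a$. A subspace $V$ is invariant under $vv^\top$ exactly when $v\in V\cup V^\perp$. Hence $H$ is irreducible. The law of $a$ is not concentrated on a hyperplane, so $\E H$ is positive definite and \eqref{stab} holds.

For $b=1$, Lemma \ref{lem:check} and the assumption on $|a|$ exclude rigidity. For $b\ge2$, choose $v,v'\in\supp a$ that are neither parallel nor orthogonal. The matrix $((b-1)vv^\top+v'v'^\top)/b$ belongs to $\supp H$. On the span of $v$ and $v'$ it is invertible but not scalar, so it is not a multiple of a projection. Again $H$ is not rigid.

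Now Theorem \ref{th:main} applies, and $\esssup\norm H=\esssup|a|^2$. For Gaussian data $\eta_*=0$, so $\alpha$ is finite everywhere. In this case \eqref{spread} holds by Lemma \ref{lem:check}, and Theorem \ref{th:reg} gives the last assertion.
\end{proof}

\end{document}
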